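# The Price of Bandit Feedback in Online Structured Prediction with the Hamming Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

In online structured prediction with bandit feedback, the learner is told how many parts of its prediction were wrong, but not which ones. Shibukawa, Tsuchiya, Sakaue and Yamanishi (2025) bounded the surrogate regret in this setting by $O(\sqrt{KT})$ and $O(T^{2/3})$, for $K$ outputs and $T$ rounds, and left lower bounds open. For the Hamming loss and the SparseMAP surrogate, we determine the minimax surrogate regret of three standard tasks up to one logarithm of the output dimension. We call its ratio to the full-information value the *price* of bandit feedback.

For sequence labeling with $m$ positions and $k$ tags, the price is $\widetilde\Theta(m+k+k(m/\lambda)^{2/3})$ whenever the regularization strength $\lambda$ exceeds an absolute constant. The exponent $2/3$ comes from an instance in which the learner must either tolerate correlated label noise or cancel it by mislabeling positions whose tags it knows. The price is $\widetilde\Theta(m)$ for ranking $m$ items and $\widetilde\Theta(d)$ for choosing a fixed number of labels out of $d$. For unconstrained multilabel classification with $m$ labels and fixed $\lambda$, it is $\Theta(m\log m)$, so the logarithm cannot be removed in general. The upper bounds are information-theoretic.

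## 1 Introduction

Many prediction tasks have outputs made of several parts, such as the tags of a sentence, the topics of a document, or the positions in a ranking. In *online structured prediction* (OSP), a learner predicts such outputs one at a time. Its *surrogate regret* is its total target loss minus the total surrogate loss of a linear estimator of norm at most $B$ (van der Hoeven, 2020). When the true outputs are revealed, this regret is bounded independently of the horizon (Sakaue et al., 2024).

Shibukawa et al. (2025) studied OSP when only the loss value is revealed. Their $O(\sqrt{KT})$ bound is exponential in the size of the structure. Their second algorithm avoids this dependence and gives, for example, $O(m^{5/3}T^{2/3})$ for ranking. They asked whether these bounds are tight and suggested that an $\Omega(\sqrt T)$ lower bound should hold.

For $k$-class classification, bandit feedback multiplies realizable mistake bounds by about $k$ (Daniely and Helbertal, 2013; Filmus et al., 2024). For structured outputs, several answers are plausible. Treating a sequence of $m$ tags as one class suggests a factor of $k^m$. Combinatorial bandits suggest $m^2k$, which is, up to logarithms, the squared ratio of bandit to full-information regret on the same action set (Cohen et al., 2017). Counting coordinates suggests $mk$. We show that the true factor is smaller than all three.

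**Table 1.** The price of bandit feedback, up to constant factors. Here $\lambda$ exceeds an absolute constant and $B^2\ge 8\lambda^2m$. The minimax surrogate regret is the price times $B^2/\lambda^2$.

| Task | $K$ | Lower bound | Upper bound (Thm. 4.1) |
|---|---|---|---|
| Sequence labeling | $k^m$ | $m+k+k(m/\lambda)^{2/3}$ (Thms. 3.2, 3.5) | lower bound $\times\log(mk)$ |
| Unconstrained multilabel, fixed $\lambda$ | $2^m$ | $m\log m$ (Thm. 3.6) | $m\log m$ |
| Multilabel, $m$ of $d$ labels | $\binom dm$ | $d$ (Thm. 3.2) | $d\log d$ |
| Ranking | $m!$ | $m$ (Thm. 3.2) | $m\log m$ |

**Our contributions.** Table 1 summarizes the results. The main construction hides $s$ tags in a sequence whose other tags are known up to noise. The environment can afford about $\sigma=s/\lambda$ noisy positions per round. A shared random noise rate then makes the observed loss fluctuate by about $\sigma$. The learner has two options.

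- It can predict the known tags and average out the noise. This takes about $k\sigma^2$ rounds of loss $s$.
- It can scramble the known tags to cancel the noise. This takes about $k$ rounds of loss $m$.

The loss per hidden tag is about $\min\{ks^2/\lambda^2,\ km/s\}$, whose maximum over $s$ is $k(m/\lambda)^{2/3}$.

We then show that no environment does better by more than a logarithmic factor. The upper bounds do not grow with $T$. Hence, in this range of $\lambda$, the suggested $\Omega(\sqrt T)$ bound fails for computationally unrestricted learners. In the normalization of Shibukawa et al., their multilabel and ranking bounds improve to $O(B^2\log d)$ and $O(B^2\log m)$ (Corollary 4.3). Appendix A discusses further related work and the origins of the techniques.

## 2 Preliminaries

**Notation.** Logarithms are natural. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $I(\cdot\,;\cdot)$ is mutual information. We write
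$$\mathrm{Hel}^2(P,Q)=\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2,$$
and apply this to random variables through their laws. Recall that $\mathrm{Hel}$ is a metric that dominates total variation, and that $\mathrm{Hel}^2\le \mathrm{KL}\le\chi^2$. Also, $\mathrm{Hel}^2$ is jointly convex, is subadditive over products, and satisfies data processing.

### 2.1 Online structured prediction

Let $\mathcal Y\subset\{0,1\}^d$ consist of vectors with exactly $m$ ones. The target loss is the Hamming metric
$$H(y,z)=\tfrac12\|y-z\|_2^2=m-\langle y,z\rangle .$$
An oblivious environment fixes inputs $x_t$ with $\|x_t\|_2\le1$ and outputs $y_t\in\mathcal Y$. In round $t$, the learner sees $x_t$, draws $\hat y_t\in\mathcal Y$, and observes only $H(\hat y_t,y_t)$. Given a surrogate $S\ge0$, the minimax surrogate regret is
$$\mathcal R^*=\sup\ \inf_{\text{learner}}\ \sup_{(x_t,y_t)_t,\ \|U\|_{\mathrm F}\le B}\ \mathbb E\sum_{t=1}^T\big[H(\hat y_t,y_t)-S(Ux_t;y_t)\big].$$
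The outer supremum is over the horizon $T$ and the input dimension.

### 2.2 Fenchel–Young loss

The SparseMAP loss (Niculae et al., 2018; Blondel et al., 2020) with strength $\lambda$ is
$$S(\theta;y)=\max_{\mu\in\mathrm{conv}(\mathcal Y)}\Big\{\langle\theta,\mu-y\rangle+\tfrac\lambda2\big(\|y\|_2^2-\|\mu\|_2^2\big)\Big\}.$$
For all $y,z\in\mathcal Y$, it satisfies
$$S(\theta;y)\ge\tfrac12\langle\theta,z-y\rangle+\tfrac\lambda4H(y,z),\tag{1}$$
$$S(\lambda z;y)=\lambda H(y,z).\tag{2}$$
For (1), take $\mu=(y+z)/2$. For (2), the maximizer is $\mu=z$. Our upper bounds use only (1), and our lower bounds use only (2).

### 2.3 Examples of structured prediction

To each task we attach a number $\Gamma$.

**Sequence labeling.** An output assigns a tag $y(i)\in[k]$ to each $i\in[m]$, where $k\ge2$. Tags are encoded as one-hot vectors, so $d=mk$. The case $m=1$ is multiclass classification, and $k=2$ is unconstrained multilabel classification. Set $\Gamma=m+k+k(m/\lambda)^{2/3}$.

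**Multilabel classification with $m$ correct labels.** The outputs are all $m$-subsets of $[d]$, where $1\le m\le d/2$. Set $\Gamma=d$.

**Ranking.** The outputs are all $m\times m$ permutation matrices, where $m\ge4$, so $d=m^2$. Set $\Gamma=m$.

### 2.4 The price of bandit feedback

Define the price by $\mathsf P=\mathcal R^*/(B^2/\lambda^2)$. The denominator is the order of the full-information minimax regret when $\lambda\ge8$ and $B^2\ge8\lambda^2m$.

To see this, consider the structured perceptron (Collins, 2002). It starts from $W_1=0$, predicts a maximizer $\hat y_t$ of $\langle W_tx_t,\cdot\rangle$, and sets $W_{t+1}=W_t+\frac\lambda4(y_t-\hat y_t)x_t^\top$. By (1),
$$\|W_{t+1}-U\|_{\mathrm F}^2-\|W_t-U\|_{\mathrm F}^2\le\lambda S(Ux_t;y_t)-\tfrac{\lambda^2}8H(\hat y_t,y_t),$$
so its surrogate regret is at most $8B^2/\lambda^2$. Conversely, the proof of Lemma 3.1 also works with full information. Applying it to a single round with two equally likely neighboring outputs gives $\Omega(B^2/\lambda^2)$.

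## 3 Lower bounds

Throughout this section, $S$ is the SparseMAP loss, $\lambda\ge1$, and $B^2\ge8\lambda^2m$. Theorems 3.2 and 3.5 together give $\mathsf P\gtrsim\Gamma$ for every task.

### 3.1 Reduction to a single block

Fix $y^\circ\in\mathcal Y$. A *block of radius* $r\in[m]$ is a random tuple $(z,y_1,\dots,y_n)$ of outputs with $H(z,y^\circ)\le r$. Its *value* is the minimum of
$$\mathbb E\sum_{t=1}^n\big[H(\hat y_t,y_t)-\lambda H(z,y_t)\big]$$
over deterministic learners that see only their own losses. We regard such a learner as defined on all integer feedback sequences.

**Lemma 3.1.** *If a block of radius $r$ has value $v\ge0$, then $\mathsf P\ge v/(16r)$.*

*Proof.* Concatenate $J=\lfloor B^2/(8\lambda^2r)\rfloor\ge B^2/(16\lambda^2r)$ independent copies of the block, with hidden outputs $z^1,\dots,z^J$. In copy $j$, use the input $(\mathbf e_0+\mathbf e_j)/\sqrt2$. Define
$$U\mathbf e_0=\sqrt2\lambda y^\circ,\qquad U\mathbf e_j=\sqrt2\lambda(z^j-y^\circ).$$
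Then $\|U\|_{\mathrm F}^2\le2\lambda^2m+4\lambda^2rJ\le B^2$, and the score in copy $j$ is $\lambda z^j$. Given its random seed and the earlier copies, any learner is deterministic within a copy. By (2), its average surrogate regret is at least $Jv$, so some fixed instance attains this much. ∎

### 3.2 Construction based on noiseless outputs with linear price

**Theorem 3.2.** *We have $\mathsf P\gtrsim m+k$ for sequence labeling, $\mathsf P\gtrsim d$ for multilabel classification with $m$ correct labels, and $\mathsf P\gtrsim m$ for ranking.*

The environment repeats one output, drawn from $N$ candidates close to $y^\circ$. Testing $\ell$ candidates in one round costs about $\ell$, so the search costs $\Omega(N)$. The proof is in Appendix B.1.

### 3.3 Sequence labeling with a noisy screen

Let $y^\circ$ have tag 1 everywhere, and call the last $M=\lceil m/2\rceil$ positions the *screen*. Among the other positions, fix $s$ disjoint *groups*. The hidden output $z$ is drawn independently on each group and has tag 1 elsewhere.

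Fix $\sigma\ge1$ with $\sigma^2\le M/4$. Each $y_t$ equals $z$ off the screen. Its screen is generated independently in each round, as follows.

1. Draw $u\in[1,2]$ with density $g(u)=2\sin^2(\pi u)$.
2. Independently give each screen position tag 2 with probability $p=u\sigma/M$, and tag 1 otherwise.

Note that $p\le1/(2\sigma)\le1/2$ and $\mathbb E H(z,y_t)\le2\sigma$.

A prediction is *cheap* if it has tag 1 on at least $9M/10$ screen positions, and *expensive* otherwise. An expensive prediction has expected loss at least $M/20$. The next lemma says that after a cheap prediction, a unit change in the loss is hard to detect.

**Lemma 3.3.** *Let $X$ be the loss of a fixed prediction on the screen. There is an absolute constant $C_0\ge1$ such that:*

*(a) if the prediction is cheap, then $\mathrm{Hel}^2(X,X+1)\le C_0/\sigma^2$;*

*(b) if $k=2$, then $\mathrm{Hel}^2(X,X+1)\le C_0/\sigma$ for every prediction.*

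The proof is in Appendix B.2. Say that a prediction *misses* a group if it differs from $z$ on that group. Call a deterministic learner *$q$-limited* if it makes at most $q$ expensive predictions on every feedback sequence.

**Lemma 3.4.** *Let the block have length $n$, and let $s\ge16\lambda\sigma$ and $q\ge20ns/M$. Suppose that every $q$-limited learner misses each group in at least $n/2$ rounds in expectation. Then the block has value at least $ns/8$.*

*Proof.* Take any deterministic learner, and let $\beta$ be the probability that it makes more than $q$ expensive predictions. If $\beta\ge1/4$, its expected loss is at least $qM/80\ge ns/4$.

If $\beta<1/4$, modify the learner to predict $y^\circ$ from the moment it would exceed the limit. The modified learner is $q$-limited, and its run differs from the original one with probability $\beta$. The expected number of misses of the original learner is therefore at least $ns/2-\beta ns\ge ns/4$. Each miss costs at least one.

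In both cases, we subtract the comparator term, whose mean is at most $2\lambda\sigma n\le ns/8$. ∎

### 3.4 Construction based on hidden tags with $\Omega(k(m/\lambda)^{2/3})$ price

**Theorem 3.5.** *For sequence labeling, $\mathsf P\gtrsim k(m/\lambda)^{2/3}$.*

For example, when $k=m$ and $\lambda$ is constant, the price is at least of order $m^{5/3}$. This effect requires noise: on instances with zero surrogate loss, the price is $\widetilde O(m+k)$ (Remark C.3).

*Proof.* Let $\sigma=(m/\lambda)^{1/3}$ and $c=1/(680C_0)$. We may assume $k\ge100$ and $c\sigma^2\ge1$, because otherwise $k\sigma^2\lesssim m+k$ and Theorem 3.2 applies.

**Construction.** Set
$$s=\lceil16\lambda\sigma\rceil,\qquad n_0=\lfloor c\sigma^2\rfloor,\qquad n=\lfloor k/20\rfloor\, n_0,\qquad q=k/20 .$$
Then $s\le17m/\sigma^2\le m/2$ and $\sigma^2\le m/\sigma\le M/4$. Also, $20ns/M\le34ck\le q$. Let each group be a single position whose hidden tag is uniform on $[k]$. This block has radius $s$.

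**Analysis.** Fix a $q$-limited learner, a hidden position $i$, and all the other hidden tags. For $a\in[k]$, consider three laws of the feedback sequence:

- $P_a$ is the true law when $z(i)=a$.
- $Q$ is the law when position $i$ is always counted as wrong.
- $P_a'$ is the law when position $i$ is counted as correct only in the first $n_0$ cheap rounds with $\hat y_t(i)=a$.

Let $\mathcal B_a$ be the event that the learner uses tag $a$ at position $i$ more than $n_0$ times, or uses it there in an expensive round. Until the learner makes the prediction that triggers $\mathcal B_a$, the transition laws of $P_a$ and $P_a'$ agree. Hence $P_a(\mathcal B_a)=P_a'(\mathcal B_a)$.

Along every path, the transition laws of $P_a'$ and $Q$ differ in at most $n_0$ rounds. In each such round, their affinity $1-\mathrm{Hel}^2/2$ is at least $1-C_0/(2\sigma^2)$ by Lemma 3.3(a). Backward induction over histories gives
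$$\sum_\omega\sqrt{P_a'(\omega)Q(\omega)}\ge\Big(1-\frac{C_0}{2\sigma^2}\Big)^{n_0}.$$
Thus $\mathrm{Hel}^2(P_a',Q)\le C_0n_0/\sigma^2\le1/100$, and so $P_a(\mathcal B_a)\le Q(\mathcal B_a)+1/10$.

Every path belongs to at most $n/n_0+q\le k/10$ of the events $\mathcal B_a$. Therefore $\frac1k\sum_aP_a(\mathcal B_a)\le1/5$. If $z(i)=a$ and $\mathcal B_a$ does not occur, the learner misses position $i$ in at least $n-n_0\ge4n/5$ rounds. Its expected number of misses there is at least $16n/25\ge n/2$.

Lemmas 3.4 and 3.1 now give $\mathsf P\ge n/128\gtrsim k\sigma^2$. ∎

### 3.5 Construction based on hidden positions with $\Omega(m\log m)$ price

With two tags, even expensive predictions leave some noise. This forces an additional logarithm.

**Theorem 3.6.** *If $k=2$ and $m/\lambda$ exceeds an absolute constant, then $\mathsf P\gtrsim(m/\lambda)\log(m/\lambda)$.*

*Proof.* **Construction.** Set $\sigma=\frac13\sqrt{m/\lambda}$, so that $\sigma^2\le M/4$. Set
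$$s=\lceil16\lambda\sigma\rceil,\qquad N=\Big\lfloor\frac m{2s}\Big\rfloor,\qquad n=\Big\lfloor\frac{\sigma^2\log N}{1296\,C_0}\Big\rfloor,\qquad q=\frac{20ns}M .$$
Then $s\le2m/\sigma$, $N\ge\lfloor\sigma/4\rfloor\ge16$, and $q\le80n/\sigma$. Each group has $N$ positions. One of them, chosen uniformly, has hidden tag 2, and the others have tag 1. This block has radius $s$.

**Analysis.** Fix a $q$-limited learner and a group, and condition on the other groups. For a given prediction, the loss on this group takes one of two values that differ by 2. Given the past, the feedback therefore has one of two laws $P_0,P_1$, which are the laws of $X$ and $X+2$ up to a common shift.

Let $\bar P=(P_0+P_1)/2$. The information gained about the hidden position in this round is at most
$$\max_j\mathrm{KL}(P_j\,\|\,\bar P)\le\frac12\sum_x\frac{(P_0(x)-P_1(x))^2}{P_0(x)+P_1(x)}\le\mathrm{Hel}^2(P_0,P_1)\le4\,\mathrm{Hel}^2(X,X+1).$$
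By Lemma 3.3 and the chain rule, the total information is at most
$$4C_0\Big(\frac n{\sigma^2}+\frac q\sigma\Big)\le\frac{324\,C_0\,n}{\sigma^2}\le\frac14\log N .$$
By Fano's inequality, each prediction misses the group with probability at least $3/4-\log2/\log N\ge1/2$. Lemmas 3.4 and 3.1 give $\mathsf P\ge n/128$. ∎

## 4 Upper bounds

**Theorem 4.1.** *There is an absolute constant $\lambda_0$ with the following property. For each task of Section 2.3, each $B>0$, and each surrogate satisfying (1) with $\lambda\ge\lambda_0$, we have $\mathsf P\lesssim\Gamma\log d$.*

### 4.1 Trading loss for information in one round

Let $\varepsilon>0$ be a small absolute constant, fixed in Appendix C. Set
$$\lambda_0=\frac{16}\varepsilon,\qquad\delta=\frac\varepsilon{4m},\qquad\tau^2=\frac{\lambda^2}{128\log(2d/\delta)} .$$
Let $(\theta,y)$ be a finitely supported random pair in $\mathbb R^d\times\mathcal Y$. Let $\xi$ be an independent vector of i.i.d. centered Gaussians of variance at most $\tau^2$. With a fixed rule for ties, define
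$$z=\arg\max_{a\in\mathcal Y}\langle\theta+\xi,a\rangle,\qquad s=\min_{a\in\mathcal Y}\mathbb E H(a,y),$$
and let $y^\circ$ attain the minimum. For a prediction $\hat y\sim\nu$ independent of $(\theta,y,\xi)$, write
$$I_\nu=I\big(z;H(\hat y,y)\mid\hat y\big).$$

**Proposition 4.2.** *If $\lambda\ge\lambda_0$ and $\mathbb E S(\theta;y)<s$, then some distribution $\nu$ on $\mathcal Y$ satisfies $\mathbb E H(\hat y,y)\lesssim\Gamma I_\nu$.*

The proof is in Appendix C. In the hardest case for sequence labeling, $\nu$ implements the better of the two options described in the introduction.

### 4.2 Algorithm based on minimax duality with $O(\Gamma\log d)$ price

**Algorithm.** Fix the horizon and the input dimension. Suppose first that the instance $(U,(x_t,y_t)_t)$ is drawn from a known, finitely supported prior. Let $\mathcal F_t$ be the history up to and including $x_t$. In round $t$, the learner considers the conditional law of $(\theta,y)=(Ux_t,y_t)$ given $\mathcal F_t$.

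- If $\mathbb E S(\theta;y)\ge s$ under this law, it predicts $y^\circ$.
- Otherwise, it samples from the distribution of Proposition 4.2, applied with Gaussian variance $\tau^2\|x_t\|_2^2$.

**Regret bound and analysis.** We measure progress by the information gained about a noisy copy of $U$.

*Proof of Theorem 4.1.* Let $G$ have i.i.d. $N(0,\tau^2)$ entries, independent of the instance and of the play, and let $\widetilde U=U+G$. Given $\mathcal F_t$, the vector $\xi=Gx_t$ has the required Gaussian law and is independent of $(\theta,y)$. Moreover, $z$ is a function of $\widetilde U$ and $x_t$.

In the first case of the algorithm, the conditional expected regret of the round is nonpositive. In the second case, we apply Proposition 4.2 and data processing. Summing over rounds bounds the Bayesian surrogate regret by an absolute constant times
$$\Gamma\sum_{t=1}^T I\big(\widetilde U;H(\hat y_t,y_t)\mid\mathcal F_t,\hat y_t\big)\le\Gamma\, I(\widetilde U;U)\le\frac{\Gamma B^2}{2\tau^2}\lesssim\frac{\Gamma B^2\log d}{\lambda^2}.$$
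The first inequality uses the chain rule and the fact that the history is independent of $\widetilde U$ given $U$. The second holds because, for fixed $U$, the KL divergence of $U+G$ from $G$ is $\|U\|_{\mathrm F}^2/(2\tau^2)$.

It remains to remove the prior. A finite set of instances produces only finitely many histories. The minimax theorem for finite games therefore gives a randomized learner that meets the bound on every instance in the set.

Now view a learner as a map from histories to distributions on $\mathcal Y$. These maps form a compact space in the product topology. The regret on a fixed instance is a polynomial in finitely many coordinates, so it is continuous. By the finite intersection property, one learner meets the bound on all instances. ∎

### 4.3 Bounds for normalized losses

**Corollary 4.3.** *Consider the following two settings of Shibukawa et al. (2025), with $\|x_t\|_2\le1$ and $\|U\|_{\mathrm F}\le B$.*

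*(a) For multilabel classification with $m$ correct labels, take the loss $2H/d$ and SparseMAP with $\lambda=1$, and let $d\ge2\lambda_0$. The minimax surrogate regret is $O(B^2\log d)$. It is $\Omega(B^2)$ if $B^2\ge8m$.*

*(b) For ranking, take the loss $H/m$ and the Fenchel–Young loss generated by $\zeta^{-1}\sum_j\mu_j\log\mu_j$ on $\mathrm{conv}(\mathcal Y)$, and let $m\ge\lambda_0\zeta$. The minimax surrogate regret is $O(\zeta^2B^2\log m)$.*

*Proof.* Suppose the target loss is $H/N$. Replacing it by $H$, the surrogate by $NS(\theta/N;y)$, and $U$ by $NU$ multiplies the regret by $N$. It also replaces $(\lambda,B)$ by $(N\lambda,NB)$. For (a), take $N=d/2$ and apply Theorems 3.2 and 4.1.

For (b), the point $(y+z)/2$ has entropy $H(y,z)\log2$, so (1) holds with $\lambda=4\log2/\zeta$. Take $N=m$ and apply Theorem 4.1. ∎

## 5 Conclusion

For three standard tasks, we have determined the minimax surrogate regret under bandit feedback up to a factor of $O(\log d)$. For unconstrained multilabel classification with fixed $\lambda\ge\lambda_0$, the bounds match up to a constant.

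The learner of Theorem 4.1 comes from duality, and we make no claim that it is efficient. The constant $\lambda_0$ is large and has not been optimized. We do not know whether the logarithm is needed for ranking, and we have not treated delayed feedback.

## References

- Z. Allen-Zhu, S. Bubeck, Y. Li. Make the minority great again: First-order regret bound for contextual bandits. *ICML*, 2018.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- M. Blondel, A. Martins, V. Niculae. Learning with Fenchel–Young losses. *JMLR*, 2020.
- S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.
- S. Bubeck, M. Sellke. First-order Bayesian regret analysis of Thompson sampling. *ALT*, 2020.
- V. Chvátal. Mastermind. *Combinatorica*, 1983.
- A. Cohen, T. Hazan, T. Koren. Tight bounds for bandit combinatorial optimization. *COLT*, 2017.
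- M. Collins. Discriminative training methods for hidden Markov models. *EMNLP*, 2002.
- A. Daniely, T. Helbertal. The price of bandit information in multiclass online classification. *COLT*, 2013.
- S. Dong, B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. *NeurIPS*, 2018.
- Y. Filmus, S. Hanneke, I. Mehalel, S. Moran. Bandit-feedback online multiclass classification: Variants and tradeoffs. arXiv:2402.07453, 2024.
- D. Foster, A. Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. *NeurIPS*, 2021.
- W. Hoeffding. A combinatorial central limit theorem. *Ann. Math. Statist.*, 1951.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. *NeurIPS*, 2020.
- D. van der Hoeven, F. Fusco, N. Cesa-Bianchi. Beyond bandit feedback in online multiclass classification. *NeurIPS*, 2021.
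- S. Ito et al. Improved regret bounds for bandit combinatorial optimization. *NeurIPS*, 2019.
- I. Kontoyiannis, P. Harremoës, O. Johnson. Entropy and the law of small numbers. *IEEE Trans. Inf. Theory*, 2005.
- J. Langford, J. Shawe-Taylor. PAC-Bayes & margins. *NeurIPS*, 2002.
- T. Lattimore, C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.
- D. McAllester. Generalization bounds and consistency for structured labeling. In *Predicting Structured Data*, 2007.
- V. Niculae, A. Martins, M. Blondel, C. Cardie. SparseMAP: Differentiable sparse structured inference. *ICML*, 2018.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- S. Sakaue, H. Bao, T. Tsuchiya, T. Oki. Online structured prediction with Fenchel–Young losses and improved surrogate regret for online multiclass classification with logistic loss. *COLT*, 2024.
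- Y. Shibukawa, T. Tsuchiya, S. Sakaue, K. Yamanishi. Bandit and delayed feedback in online structured prediction. *NeurIPS*, 2025. arXiv:2502.18709.

## A Additional related work

**Lower bounds.** Correlating noise across coordinates to obscure a summed loss is the idea of Cohen et al. (2017), refined by Ito et al. (2019). Comparing against a null instance goes back to Auer et al. (2002). In the construction of Cohen et al., the noise shifts the losses of all actions equally. In ours, it must come from a valid output, the comparator pays for it, and the learner can cancel it at a cost. These three constraints produce the exponent $2/3$.

The $\Omega(\sqrt T)$ bound of van der Hoeven et al. (2021) concerns feedback graphs and does not apply here. A noiseless block is a version of Mastermind (Chvátal, 1983) in which one counts the total loss rather than the number of queries.

**Upper bounds.** For a finite policy class, the first-order bound of Allen-Zhu et al. (2018) already gives a constant-factor approximation whose additive term is logarithmic in $T$. That term is linear in $K$.

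We use the information-ratio method of Russo and Van Roy (2016), together with minimax duality (Bubeck et al., 2015; Lattimore and Szepesvári, 2019). Scale-sensitive divergence inequalities like (4) and (5) below are used by Bubeck and Sellke (2020) and Foster and Krishnamurthy (2021). Measuring information about a coarsened parameter appears in Dong and Van Roy (2018). Gaussian perturbation of a linear comparator comes from PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002; McAllester, 2007). The new part of our upper bound is Proposition 4.2.

## B Details omitted from Section 3

### B.1 Proof of Theorem 3.2

Suppose that $N\ge2$ distinct candidates $z^j$ lie within distance 2 of $y^\circ$. Suppose also that each prediction $\hat y$ has a positive integer *default value* $\ell(\hat y)$ with two properties:

- $H(\hat y,z^j)=\ell(\hat y)$ for all but at most $\ell(\hat y)$ *exceptional* candidates;
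- $H(\hat y,z^j)\ge\ell(\hat y)-4$ for every candidate.

Consider the block of length $N$ in which $z$ is a uniformly random candidate and $y_t=z$ for all $t$. Run a deterministic learner on the default feedback $\ell_t=\ell(\hat y_t)$, and let $t_j$ be the first round in which $z^j$ is exceptional.

If there is no such round, the learner loses at least $N$ against $z^j$. Otherwise it loses at least
$$\sum_{t\le t_j}\ell_t-4\ge\#\{i:t_i\le t_j\}-4 .$$
Its average loss is thus at least $(N+1)/2-4$. Its first round alone costs at least $1/2$ on average. The value of the block is therefore at least $N/16$, and Lemma 3.1 gives $\mathsf P\gtrsim N$.

The following four families have the required properties.

- **Sequence labeling, $N=k$.** Let $y^\circ$ have tag 1 everywhere, and let $z^j$ have tag $j$ at position 1 and tag 1 elsewhere. Take $\ell(\hat y)=1+\#\{i\ge2:\hat y(i)\ne1\}$. Exactly one candidate is exceptional.
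- **Sequence labeling, $N=m\ge2$.** With the same $y^\circ$, let $z^j$ change position $j$ to tag 2. Take $\ell(\hat y)=H(\hat y,y^\circ)+1$. Then $z^j$ is exceptional only if $\hat y(j)\ne1$.
- **Multilabel, $N=d-m+1$.** Let $y^\circ=[m]$ and $z^j=[m-1]\cup\{j\}$ for $m\le j\le d$. Take $\ell(\hat y)=|\hat y\setminus[m-1]|$. Then $H(\hat y,z^j)=\ell(\hat y)-\mathbf 1[j\in\hat y]$.
- **Ranking, $N=\lfloor m/2\rfloor$.** Let $y^\circ$ be the identity, and let $z^j$ swap $2j-1$ and $2j$. Take $\ell(\hat y)=H(\hat y,y^\circ)+2$. Then $z^j$ is exceptional only if $\hat y$ moves $2j-1$ or $2j$. ∎

### B.2 Proof of Lemma 3.3

Let the prediction have tag 1 on $M_1$ screen positions and tag 2 on $M_2$ of them. Given $u$,
$$X=M-M_1+\mathrm{Bin}(M_1,p)-\mathrm{Bin}(M_2,p),$$
where the two binomials are independent. Theorem 1 of Kontoyiannis et al. (2005) gives
$$\mathrm{KL}\big(\mathrm{Bin}(n,p)\,\|\,\mathrm{Poi}(np)\big)\le \frac{p^2}{1-p}.$$
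Here the right-hand side is at most $1/(2\sigma^2)$. Replacing both binomials by Poisson variables therefore moves the law of $X$ by at most $1/\sigma$ in $\mathrm{Hel}$. By the triangle inequality, it suffices to prove both claims for
$$Y=\mathrm{Poi}(au)-\mathrm{Poi}(bu),\qquad a=\sigma M_1/M,\quad b=\sigma M_2/M .$$

**Part (a).** We have $a\ge9\sigma/10$ and $b/a\le1/9$. Let $f_u$ be the mass function of $Y$ given $u$. Put $f=\int g(u)f_u\,du$ and $\Delta(x)=f(x-1)-f(x)$. The Poisson forward equation is
$$\partial_uf_u(x)=a\big[f_u(x-1)-f_u(x)\big]+b\big[f_u(x+1)-f_u(x)\big].$$
Since $g(1)=g(2)=0$, integration by parts gives
$$a\Delta(x)-b\Delta(x+1)=-\int g'(u)f_u(x)\,du=:\kappa(x).$$
By Cauchy–Schwarz, $\sum_x\kappa(x)^2/f(x)\le\int (g')^2/g=4\pi^2$, where $0/0=0$.

Define $\Phi_x(t)=t^2/(f(x)+|t|)$. This function is even and convex, vanishes at zero, and satisfies $\Phi_x(2t)\le4\Phi_x(t)$. Consequently,
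$$\Phi_x(t+t')\le2\Phi_x(t)+2\Phi_x(t'),\qquad \Phi_x(\beta t)\le\beta\,\Phi_x(t)\quad(0\le\beta\le1).$$
Also, $f(x+1)\le f(x)+|\Delta(x+1)|$ implies $\Phi_x(\Delta(x+1))\le2\Phi_{x+1}(\Delta(x+1))$.

Let $V=\sum_x\Phi_x(\Delta(x))$, which is at most 2. Substituting $\Delta(x)=\kappa(x)/a+(b/a)\Delta(x+1)$ yields
$$V\le\frac{8\pi^2}{a^2}+\frac{4b}aV\le\frac{8\pi^2}{a^2}+\frac49V .$$
Hence $V\lesssim1/\sigma^2$, and
$$\mathrm{Hel}^2(Y,Y+1)\le\sum_x\frac{\Delta(x)^2}{f(x-1)+f(x)}\le2V\lesssim\frac1{\sigma^2}.$$

**Part (b).** If $k=2$, then $a+b=\sigma$. Given $u$, one of the two Poisson variables therefore has mean $\mu\ge\sigma/2$. For $Z\sim\mathrm{Poi}(\mu)$,
$$\mathrm{Hel}^2(Z+1,Z)\le\chi^2(Z+1\,\|\,Z)=\mathbb E(Z/\mu-1)^2=1/\mu .$$
Data processing and convexity give $\mathrm{Hel}^2(Y,Y+1)\le2/\sigma$. ∎

## C Details omitted from Section 4

This appendix proves Proposition 4.2. We call $\mathbb E H(\hat y,y)/I_\nu$ the *ratio* of $\nu$. We need a ratio of $O(\Gamma)$, and $\Gamma\ge m$ for every task. The absolute constant $C_1$ below does not depend on $\varepsilon$. We choose $\varepsilon$ sufficiently small in terms of $C_1$.

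### C.1 Common analysis

Let $\mathcal G=\{\|\xi\|_\infty\le\lambda/8\}$. This event is independent of $(\theta,y)$, and it fails with probability at most $\delta$. On $\mathcal G$, the definition of $z$ gives
$$\langle\theta,z-y\rangle\ge-\langle\xi,z-y\rangle\ge-\tfrac\lambda4H(y,z).$$
By (1), we then have $S(\theta;y)\ge\lambda H(y,z)/8$. Hence
$$\mathbb E\big[H(y,z)\mathbf 1_{\mathcal G}\big]\le8s/\lambda\le\varepsilon s/2.\tag{3}$$

Let $y'$ be a copy of $y$ that is independent of everything else. Let $P$ be the law of $(z,\hat y,H(\hat y,y))$, and let $Q$ be the law of $(z,\hat y,H(\hat y,y'))$. Then $I_\nu=\mathrm{KL}(P\|Q)\ge\mathrm{Hel}^2(P,Q)$.

A *test* is a function of such a triple. Write $\phi$ for its value on the first triple and $\phi'$ for its value on the second. By Cauchy–Schwarz,
$$(\mathbb E\phi-\mathbb E\phi')^2\le2\big(\mathbb E\phi^2+\mathbb E\phi'^2\big)\,I_\nu.\tag{4}$$
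If the test takes values in $[0,b]$, the pointwise bound $Q\le2P+2(\sqrt P-\sqrt Q)^2$ gives
$$\mathbb E\phi'\le2\,\mathbb E\phi+2bI_\nu.\tag{5}$$

First consider predicting $y^\circ$. This costs $s$; let $I_0$ be the information it gives.

**The case $s<1/2$.** Use the test $\phi=\mathbf 1[z=y^\circ]\,H(y^\circ,y)$. By (3) and the independence of $\mathcal G$ from $y$, we have $\mathbb E\phi\le\varepsilon s/2+\delta s\le\varepsilon s$. Also,
$$\Pr(z\ne y^\circ)\le s+\varepsilon s/2+\delta\le3/4,$$
so $\mathbb E\phi'\ge s/4$. By (5), $I_0\ge s/(16m)$, and the ratio is $O(m)$.

**The case $s\ge1/2$.** Now (3) gives
$$\eta:=\mathbb E H(y,z)\le8s/\lambda+\varepsilon/4\le\varepsilon s.\tag{6}$$
If $I_0\ge\varepsilon s/m$, the ratio is $O(m)$ and we are done.

Otherwise, apply (5) to the test $\phi=|H(y^\circ,y)-H(y^\circ,z)|\le H(y,z)$. This gives $\mathbb E\phi'\le4\varepsilon s$. By Jensen's inequality, $\mathbb E|s-H(y^\circ,z)|\le4\varepsilon s$ as well.

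Put $W=\phi'+2|s-H(y^\circ,z)|$, so that $\mathbb EW\le12\varepsilon s$. The triangle inequality gives $H(y',z)\le2s+W$. Hence $H(y',z)>4s$ implies $H(y',z)\le2W$, and
$$\mathbb E\big[H(y',z)\,\mathbf 1\{H(y',z)>4s\}\big]\le24\varepsilon s.\tag{7}$$
From now on, we assume $s\ge1/2$, (6) and (7).

### C.2 Exploration distributions

Let $p=\mathbb Ey\in[0,1]^d$. For $E\subset[d]$, put $v(E)=\sum_{j\in E}\min\{p_j,1-p_j\}$. The optimality of $y^\circ$ and the independence of $y'$ from $z$ give
$$v([d])\ge\sum_jp_j(1-p_j)=\mathbb E H(y,y')\ge s,\qquad\mathbb E\|(y'-z)_E\|_2^2\ge v(E).\tag{8}$$

For a fixed difference $D$ of two outputs, write $h=\|D\|_2^2/2$ and $R=\langle\hat y,D\rangle$, where $\hat y\sim\nu$. Call $\nu$ a *$\rho$-probe* if there is a set $E$ with $v(E)\ge s/3$ such that, for every such $D$:

- (P1) $\mathbb E\min\{R^2,1+\rho s\}\le C_1\rho h$;
- (P2) $\mathbb ER^2\ge\rho\|D_E\|_2^2/4$;
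- (P3) $\mathbb ER^4\le C_1\rho s(1+\rho s)$ whenever $h\le4s$.

Here $C_1\ge1$ is an absolute constant large enough for the examples below.

**Lemma C.1.** *Every $\rho$-probe satisfies $I_\nu\gtrsim\min\{1,\rho s\}$. Hence its ratio is $O(m+m/(\rho s))$.*

*Proof.* Let $b=48C_1(1+\rho s)$ and $\phi=\min\{\langle\hat y,y-z\rangle^2,b\}$. This is a test because $\langle\hat y,y-z\rangle=H(\hat y,z)-H(\hat y,y)$. By (P1) and (6), $\mathbb E\phi\le48C_1^2\varepsilon\rho s$.

To bound $\mathbb E\phi'$, restrict to the event $H(y',z)\le4s$ and use $\min\{R^2,b\}\ge R^2-R^4/b$. By (P2), (P3), (7) and (8),
$$\mathbb E\phi'\ge\frac\rho4\Big(\frac s3-48\varepsilon s\Big)-\frac{\rho s}{48}\ge\frac{\rho s}{24}.$$
For small $\varepsilon$, (5) now gives $2bI_\nu\ge\rho s/48$. Finally, every prediction has loss at most $m$. ∎

We will use the following *sparsity criterion*. Suppose that $\rho s\le1$, and that any $j\le4$ distinct coordinates of $\hat y$ all equal one with probability at most $(3\rho)^j$. Then (P1) and (P3) hold.

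Indeed, $|R|\le Z$, where $Z$ counts the ones of $\hat y$ on the support of $D$. For $j\le4$, the $j$th factorial moment of $Z$ is at most $(6\rho h)^j$. Property (P1) follows from $\min\{Z^2,2\}\le2Z$. Property (P3) follows by expanding $Z^4$ in falling factorials.

### C.3 Multilabel classification with $m$ correct labels

Let $\hat y$ be uniform, and take $\rho=m/d$ and $E=[d]$. Then $R$ is the sum of $m$ entries of $D$ sampled without replacement. The entries of $D$ sum to zero, so
$$\mathbb ER^2=\frac{m(d-m)}{d(d-1)}\|D\|_2^2 .$$
Since $m\le d/2$, this gives (P1) and (P2).

By Theorem 4 of Hoeffding (1963), sampling with replacement can only increase the mean of a continuous convex function of the sum. Hence $\mathbb ER^4\le2\rho h+3(2\rho h)^2$, which gives (P3). By Lemma C.1, the ratio is $O(m+d/s)=O(d)$.

### C.4 Ranking

Relabel the columns so that $y^\circ$ is the identity. Put $q_i=1-p_{ii}$ and $A=\{i:q_i>1/2\}$. Since $\sum_iq_i=s$, we have $|A|\le2s$. Let
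$$r=\min\big\{m,\ \max\{4,\lceil2s\rceil\}\big\},$$
so that $\max\{4,s,|A|\}\le r\le8s$.

Partition $[m]$ into parts with sizes in $[r,2r)$, with $A$ inside one part. Let $\hat y$ permute each part uniformly and independently. Take $\rho=1/r$, and let $E$ consist of the entries whose row and column lie in the same part. The sparsity criterion gives (P1) and (P3).

Every entry outside $E$ is off the diagonal and has its row or its column outside $A$. The off-diagonal entries of $p$ sum to $q_i$ in row $i$, and also in column $i$. Thus
$$v([d]\setminus E)\le2\sum_{i\notin A}q_i\le2v(E),$$
and (8) gives $v(E)\ge s/3$.

It remains to check (P2). Consider a part of size $n$. Let $D'$ be the corresponding submatrix of $D$, with row sums $a_i$ and column sums $b_j$. By the variance formula for permutation statistics (Hoeffding, 1951), the contribution of this part to $R$ has variance
$$\frac1{n-1}\Big(\|D'\|_{\mathrm F}^2-\frac1n\sum_ia_i^2-\frac1n\sum_jb_j^2+\frac1{n^2}\Big(\sum_ia_i\Big)^2\Big).$$
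Each row and each column of $D'$ has at most one entry $+1$ and one entry $-1$. So $\sum_ia_i^2$ and $\sum_jb_j^2$ are each at most $\|D'\|_{\mathrm F}^2$. Since $4\le n<2r$, the variance is at least $\|D'\|_{\mathrm F}^2/(4r)$. Summing over the parts proves (P2).

As $\rho s\ge1/8$, Lemma C.1 gives a ratio of $O(m)$.

### C.5 Sequence labeling

Here $y^\circ(i)$ is a most likely tag at position $i$. Put $q_i=\Pr(y(i)\ne y^\circ(i))$ and $A=\{i:q_i>1/2\}$. Again $\sum_iq_i=s$ and $|A|\le2s$.

**Scrambling every position.** Let $\hat y$ be uniform, and take $\rho=1/k$ and $E=[d]$. Then $R$ is a sum of $h$ independent centered variables in $\{-1,0,1\}$, each of variance $2\rho$. So $\mathbb ER^2=2\rho h$ and $\mathbb ER^4\le2\rho h+3(2\rho h)^2$. This is a $\rho$-probe, and its ratio is
$$O(m+mk/s).\tag{9}$$
This settles the case $s\ge k$, so assume $s<k$.

**When most of the uncertainty lies outside $A$.** Suppose that $\sum_{i\notin A}q_i\ge s/2$. Let $r=\max\{2,\lceil s\rceil\}\le k$ and $\rho=1/r$. Independently at each position, draw $\hat y(i)$ uniformly from a fixed set of $r$ tags that contains $y^\circ(i)$.

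Let $E$ be the support of $y^\circ$, so that $v(E)\ge s/2$. The sparsity criterion gives (P1) and (P3). Each position where $D_E$ is nonzero contributes at least $\rho(1-\rho)\ge\rho/2$ to the variance of $R$, which gives (P2). Since $\rho s\ge1/4$, the ratio is $O(m)$.

**Exploring only $A$.** In the remaining case, $s/2<|A|\le2s<2k$.

**Lemma C.2.** *In this case, let $\hat y(i)$ be independent and uniform for $i\in A$, and let $\hat y(i)=y^\circ(i)$ otherwise. The ratio of this distribution is $O(k(1+\eta)^2)$.*

*Proof.* The expected loss is at most $s+|A|\le3s$. Let $w=21+10\eta$, and let $\psi$ clip a real number to $[-w,w]$. Define the test $\phi$ by
$$F=\langle\hat y,y\rangle-\sum_{i\notin A}\mathbf 1[y^\circ(i)=z(i)],\qquad\phi=\psi(F)\sum_{i\in A}\Big(\mathbf 1[\hat y(i)=z(i)]-\frac1k\Big).$$
Put $\alpha=\frac1k(1-\frac1k)$. Both $\mathbb E\phi^2$ and $\mathbb E\phi'^2$ are at most $w^2\alpha|A|$.

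For $i\in A$, let $F_i=F-\mathbf 1[\hat y(i)=y(i)]$ and $\Delta_i=\psi(F_i+1)-\psi(F_i)\in[0,1]$. Neither depends on $\hat y(i)$, and
$$\psi(F)=\psi(F_i)+\Delta_i\,\mathbf 1[\hat y(i)=y(i)].$$
Averaging the $i$th summand of $\phi$ over $\hat y(i)$ gives
$$\mathbb E\phi=\frac1k\sum_{i\in A}\mathbb E\Big[\Delta_i\Big(\mathbf 1[y(i)=z(i)]-\frac1k\Big)\Big].\tag{10}$$
The same identity holds for $\phi'$, with $y'$ in place of $y$. At a position in $A$, every tag has probability less than $1/2$. Since $y'$ is independent of $z$,
$$\mathbb E\phi'\le\alpha\sum_{i\in A}\Pr\big(y'(i)=z(i)\big)\le\tfrac12\alpha|A|.$$

Next we bound $\mathbb E\phi$ from below. We have
$$|F_i|\le\sum_{j\in A}\mathbf 1[\hat y(j)=y(j)]+H(y,z),$$
so $\mathbb E|F_i|\le2+\eta$. Since $\Delta_i=1$ whenever $|F_i|\le w-1$, Markov's inequality gives $\Pr(\Delta_i\ne1)\le1/10$. Using $1/k^2\le\alpha$ in (10), we obtain
$$\mathbb E\phi\ge\alpha\sum_{i\in A}\Big[1-\Pr(\Delta_i\ne1)-2\Pr\big(y(i)\ne z(i)\big)\Big]\ge\alpha\Big(\frac9{10}|A|-2\eta\Big)\ge\frac45\alpha|A|.$$
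The last step uses $\eta\le\varepsilon s\le2\varepsilon|A|$. By (4),
$$I_\nu\gtrsim\frac{\alpha|A|}{w^2}\gtrsim \frac{s}{k(1+\eta)^2},$$
which proves the lemma. ∎

By (6), the ratio in Lemma C.2 is $O(k+ks^2/\lambda^2)$. If $s\le(m\lambda^2)^{1/3}$, this is $O(k+k(m/\lambda)^{2/3})$. If $s>(m\lambda^2)^{1/3}$, then (9) is $O(m+k(m/\lambda)^{2/3})$. This completes the proof of Proposition 4.2. ∎

**Remark C.3.** Suppose the environment is restricted to instances on which the comparator has zero surrogate loss. Then the left-hand side of (3) vanishes, so $\eta\le\varepsilon/4$ and Lemma C.2 gives a ratio of $O(k)$. For sequence labeling, Theorem 4.1 then holds with $m+k$ in place of $\Gamma$. This matches Theorem 3.2, whose instances have zero surrogate loss, up to the logarithm.
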